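\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\pp}{\ensuremath{\mathrm{P}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Which Prices Make Bribery Easy?\\ A Dichotomy for Constant-Sum Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify bribery problems by the prices that voters may charge. Each bribable voter has a fixed number of points, a shortlist of candidates, and a table that prices every distribution of the points she is willing to cast. Any table may be used with any shortlist, and the candidates may have arbitrary initial scores. For every set of such tables we prove that bribery is solvable in polynomial time if the tables are M-convex after a common rescaling of the points, and that otherwise it is $\np$-complete already for one or two of them. For finite sets of tables in which every change of a vote has a positive price, we also classify approximability.

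Two applications concern Faliszewski's nonuniform bribery. First, among the rules that make each voter distribute exactly $k$ points according to a fixed list of patterns, his $(k,b)$-elections and their multiples are the only ones with polynomial-time nonuniform bribery, unless $\pp=\np$. Second, microbribery for Copeland$^{0.5}$, for which he announced a polynomial-time algorithm, is $\np$-complete even with unit prices.
\end{abstract}

\section{Introduction}

When a group of agents settles a question by voting, someone who cares about the outcome may try to buy it. Bartholdi, Tovey, and Trick~\cite{btt} proposed computational hardness as a defense of elections, and Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{fhh} asked how hard it is to find a cheapest bribery that makes a given candidate win. The same computation tells a campaign where to spend its money and tells an auditor how close an election was.

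In the basic problem a voter has one price, whatever she is asked to do. Faliszewski~\cite{fal} let the price depend on the request. In his $(k,b)$-elections a voter distributes $k$ points, at most $b$ per candidate, and charges separately for each point that she moves. He solved the resulting problem by minimum-cost flows. He also announced that flows handle microbribery for Copeland$^{0.5}$, where the briber pays for changing pairwise preferences.

There are many other ways to price a vote. Consider a voter who gives two points to one candidate and might shift them to another. If she asks $1$ for one point and $3$ for both, a flow network models her with two parallel arcs. If she asks $2$ for one point and $3$ for both, this construction fails, because the flow would use the second arc without the first. Other voters may move their points only in a block, or accept either of two changes but not both. Do such voters just call for a better algorithm, or do they make bribery hard?

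Later work has mostly treated one price model at a time. Elkind, Faliszewski, and Slinko~\cite{efs} introduced swap bribery. For $k$-approval it is easy with equal prices, but for $k\ge2$ it is hard with two different prices~\cite{ds} and with additively separable prices~\cite{kmvs}. The known dichotomies for bribery~\cite{fhh,hs} and for possible winners~\cite{bd,br} fix the voters' behavior and classify scoring rules. Closest to our question is the theorem of Kern and Paulusma~\cite{kp} on elimination in sports leagues. It allows arbitrary sets of match outcomes, but a match has two participants and there are no prices.

We answer the question for all voters who distribute a fixed number of points. We describe such a voter by an arbitrary table of prices, which may be applied to any shortlist of candidates, and we allow arbitrary initial scores. Theorem~\ref{thm:main} states that a set of tables gives a polynomial-time problem if its members satisfy Murota's exchange inequality (M-convexity~\cite{mur}) with a common step size, and an $\np$-hard problem in every other case. So, unless $\pp=\np$, the convexity behind Faliszewski's algorithm is the only source of tractability in this model. From the theorem and its proof we derive a converse of his result for fixed $k$, a classification of approximability for positive prices, and the $\np$-completeness of microbribery for Copeland$^{0.5}$.

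The algorithmic half of the theorem is a standard use of polymatroid intersection~\cite{edm,mur}. The hardness half is our contribution, and it has several relatives. Gul and Stacchetti~\cite{gs} showed that a bidder who violates gross substitutability, the economic counterpart of M-convexity, can destroy market equilibrium when suitable unit-demand bidders are added. Feder~\cite{fed} obtained hardness from failures of an exchange axiom for Boolean constraints in which each variable occurs twice. The idea of reading exchange properties off the edge directions of a polytope comes from matroid theory~\cite{ggms} and is central to the demand types of Baldwin and Klemperer~\cite{bk}. In our setting both the ballots and the prices are arbitrary, and no auxiliary bribable voters are available. The reduction has to build all of its parts from the offending tables themselves.

\section{Preliminaries}

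We write $e_i$ for the $i$th unit vector. For $g\colon\Z^r\to\mathbb{Q}\cup\{\infty\}$, the domain $\dom g$ is the set on which $g$ is finite. We call $g$ \emph{constant-sum} if $\dom g$ is finite and nonempty and all its vectors have the same sum of coordinates.

\begin{definition}
A \emph{price table} of arity $r$ is a constant-sum function $f\colon\Z^r\to\N\cup\{\infty\}$ with $\dom f\subseteq\N^r$ and with minimum $0$. The members of $\dom f$ are its \emph{ballots}.
\end{definition}

A voter with table $f$ and shortlist $(c_1,\ldots,c_r)$ charges $f(x)$ for giving $x_i$ points to each $c_i$. Her sincere ballot costs $0$.

A constant-sum function $g$ is \emph{M-convex} if for all $x,x'\in\dom g$ and every $i$ with $x_i>x'_i$ there is a $j$ with $x_j<x'_j$ such that
\begin{equation}\label{eq:exc}
g(x)+g(x')\ \ge\ g(x-e_i+e_j)+g(x'+e_i-e_j).
\end{equation}
A set is M-convex if the function that is $0$ on it and $\infty$ elsewhere is M-convex.

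\begin{definition}
Let $d$ be a positive integer. A table $f$ \emph{has step $d$} if, for some $a\in\Z^r$, we have $\dom f\subseteq a+d\Z^r$ and the function $z\mapsto f(a+dz)$ is M-convex.
\end{definition}

A table with one ballot has every step. Any other table has at most one step: by~\eqref{eq:exc}, it must be the greatest common divisor of the entries of all differences of ballots.

A \emph{cell} of a constant-sum function $g$ is the set of minimizers of $g(x)-y\cdot x$ for some $y\in\R^r$. An \emph{edge} of $g$ is a cell that has at least two points and lies on a line. An edge is \emph{wide} if its direction has at least three nonzero coordinates. Every other edge is parallel to some $e_i-e_j$. We use two polyhedral facts.
\begin{itemize}
\item[(P1)] Every cell arises from a rational $y$. If $S$ is a cell and $F$ is a nonempty face of $\conv S$, then $S\cap F$ is a cell.
\item[(P2)] A linear function that is not constant on $\dom g$ is not constant on some edge of $g$.
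\end{itemize}
Indeed, the cells correspond to the bounded faces of the rational polyhedron $\conv\{(x,t):t\ge g(x)\}$, which gives (P1). This polyhedron has a vertex above each vertex of $\conv\dom g$, and its vertices and bounded edges form a connected graph, which gives (P2).

We also use the following published results on constant-sum functions and finite nonempty sets of integer vectors. All are in Chapters 4 and 6 of~\cite{mur}, and (M3) is a form of Edmonds's intersection theorem~\cite{edm}.
\begin{itemize}
\item[(M1)] A set $S$ is M-convex if and only if for all $x,x'\in S$ and every $i$ with $x_i>x'_i$ there is a $j$ with $x_j<x'_j$ and $x-e_i+e_j\in S$.
\item[(M2)] A function is M-convex if and only if all its cells are M-convex sets.
\item[(M3)] If the convex hulls of two M-convex sets intersect, then so do the sets.
\item[(M4)] If $g$ is M-convex and $\psi_1,\ldots,\psi_r$ are convex functions of one variable, then $g(x)+\sum_i\psi_i(x_i)$ is M-convex.
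\end{itemize}

Our reductions start from three-dimensional matching (3DM). An instance consists of disjoint sets $U_1,U_2,U_3$, each of size $q$, and a set $T\subseteq U_1\times U_2\times U_3$ of at least $q$ triples. A matching is a set of pairwise disjoint triples, and it is perfect if it has size $q$. Petrank~\cite{pet} proved that there are constants $D$ and $\gamma>0$ such that, even if each element lies in at most $D$ triples, it is $\np$-hard to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\gamma)q$.

\section{A Dichotomy for Nonuniform Bribery}

Let $\Gamma$ be a set of price tables. An instance of \emph{$\Gamma$-bribery} consists of a candidate set $C$, a preferred candidate $p\in C$, initial scores $s\colon C\to\N$, a budget $B\in\N$, and a list of voters. Each voter has an explicitly listed table from $\Gamma$ and a shortlist of distinct candidates whose length is the arity of the table. The initial scores represent the votes that cannot be bought.

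A \emph{bribery} selects one ballot for each voter, and its cost is the sum of their prices. It is \emph{successful} if, once these ballots are added to the initial scores, nobody has more points than $p$. We ask if there is a successful bribery of cost at most $B$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any set of price tables.
\begin{enumerate}
\item If the tables in $\Gamma$ have a common step, then in polynomial time one can find a cheapest successful bribery or determine that there is none.
\item Otherwise there is a set $\Gamma'\subseteq\Gamma$ of at most two tables such that $\Gamma'$-bribery is $\np$-complete, even if the initial scores are written in unary and $p$ is on no shortlist.
\end{enumerate}
\end{theorem}

For finite $\Gamma$ the criterion can be tested in polynomial time, by computing a greatest common divisor and checking~\eqref{eq:exc}. The voters of~\cite{fal} have tables of step $1$, because the minimum cost of a flow is an M-convex function of the demands~\cite[Chapter~2]{mur}. On the other hand, the table
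\begin{equation}\label{eq:discount}
f(2,0)=0,\qquad f(1,1)=2,\qquad f(0,2)=3
\end{equation}
has no step, so voters of this one kind make bribery hard. The same holds for the table that offers the six permutations of $(2,1,0)$ for free, and for the table of a voter who approves two of four candidates and charges a flat positive price for any change.

We prove the theorem in three lemmas. The first gives the algorithm. The second shows that bribery is hard if some group of voters, taken together, has a wide edge. The third shows that such a group exists whenever there is no common step.

\begin{lemma}\label{lem:alg}
Part 1 of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Let $d$ be a common step. Write the ballots of voter $v$ as $a_v+dz$, where $a_v$ is their coordinatewise minimum, and let $g_v(z)$ be the price of $a_v+dz$. The function $g_v$ is M-convex. Each coordinate takes consecutive values on $\dom g_v$, so these values are smaller than the number of ballots. We absorb the vectors $a_v$ into the initial scores.

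Let $I$ be the set of pairs $(v,i)$, where $i$ is a position on the shortlist of $v$, and let $I_c$ be the set of pairs that name candidate $c$. A bribery is now a vector $z\in\N^I$. We write $z(J)$ for the sum of its entries in $J$. The value $z(I)$ is the same for all briberies. We try each of the polynomially many values $\kappa$ of $z(I_p)$. The conditions for success are then
\begin{equation}\label{eq:win}
z(I_p)=\kappa,\qquad z(I_c)\le\kappa+\lfloor(s(p)-s(c))/d\rfloor\quad\text{for } c\ne p.
\end{equation}
Consider the linear program that selects a probability distribution on $\dom g_v$ for each $v$ and minimizes the expected cost, subject to~\eqref{eq:win} for the expected vector. We claim that if it is feasible, then some bribery attains its optimum.

Fix optimal dual multipliers $y_c$ for~\eqref{eq:win}. They determine a cell $S_v$ of each $g_v$. By complementary slackness, a feasible solution is optimal exactly if each distribution is supported on its $S_v$ and each constraint with $y_c\ne0$ is tight. By (M2), the product $S=\prod_vS_v$ is M-convex.

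Let $Q$ be the polytope of nonnegative vectors that have the prescribed value of $z(I)$, satisfy~\eqref{eq:win}, and make the constraints with $y_c\ne0$ tight. Its constraints put integer bounds on the parts of a partition and on their union, so $Q$ is integral. Its integer points satisfy (M1). To see this, let $z_i>z'_i$ with $i\in I_c$. If some $j\in I_c$ has $z_j<z'_j$, use it. Otherwise $z(I_c)>z'(I_c)$, and we use such a $j$ from a part with $z(I_{c'})<z'(I_{c'})$.

The expected vector of an optimal solution lies in $\conv S\cap Q$. By (M3), some point of $S$ lies in $Q$, and this point is a bribery that attains the optimum.

Thus we can compute the optimal cost. To find a bribery of that cost, we fix the ballots one voter at a time, each time keeping the optimum unchanged. The same algorithm applies throughout, since a table with one ballot has step $d$ and constants in the cost are irrelevant.
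\end{proof}

A \emph{gadget} consists of finitely many voters with tables from $\Gamma$, a partition of their candidates into \emph{terminals} and \emph{inner} candidates, and an integer \emph{offset}, possibly negative, for each candidate. Given a ballot for each voter, the \emph{total} of a candidate is its offset plus the points it receives. The choice of ballots is \emph{balanced} if every inner candidate has total $0$. The function of the gadget maps a vector $z$ to the least cost of a balanced choice in which the terminals have totals $z$. If a balanced choice exists, this function is constant-sum. We call it, and its sum with any constant, \emph{expressible}.

The tables in $\Gamma$ are expressible. When we build a gadget we may use expressible functions as if they were tables, since each can be replaced by a copy of its own gadget, with fresh inner candidates and with the offsets added up. In particular, we may translate an expressible function, and we may fix a coordinate to any value that it takes by making that terminal inner.

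\begin{lemma}\label{lem:wide}
Suppose that some expressible function has a wide edge. Then there is an $\varepsilon>0$ such that it is $\np$-hard to distinguish instances of $\Gamma$-bribery that have a successful bribery of cost at most $B$ from those that have none of cost at most $(1+\varepsilon)B$. This holds with unary initial scores and with $p$ on no shortlist.
\end{lemma}

\begin{proof}
Let $g$ be the function of a gadget with $r$ terminals, and let $E$ be a wide edge of $g$, given by a vector $y$. Translate $g$ so that one end of $E$ is $0$, and let $w$ be the nonzero point of $E$ nearest to $0$. Every point of $E$ is $\tau w$ with $\tau=0$ or $\tau\ge1$. The coordinates of $w$ sum to $0$, and we may assume that $w_1,w_2,w_3\ne0$. The function
\[
\rho(x)=g(x)-g(0)-y\cdot x
\]
is $0$ on $E$ and is at least some constant $\eta>0$ elsewhere.

Take a 3DM instance as in Petrank's theorem. For $i>3$ put $U_i=U_3$, and for a triple $t$ put $t_i=t_3$. Create an inner candidate $(i,u)$ with offset $-w_i$ for each $i\le r$ and $u\in U_i$. For each $t\in T$, place a copy of $g$ on the candidates $(1,t_1),\ldots,(r,t_r)$. Replacing the copies by their gadgets gives a gadget without terminals.

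The sum of the totals of all its candidates does not depend on the ballots. Putting every copy of $g$ at $0$ shows that this sum is $-q\sum_iw_i=0$. Hence a choice is balanced exactly if no total is positive. Add a candidate $p$ with initial score $L$, and give every other candidate the initial score $L$ plus its offset, where $L$ is the largest absolute value of an offset. The successful briberies of this election are exactly the balanced choices. Set
\[
B=(|T|-q)\,g(0)+q\,g(w).
\]
If there is a perfect matching, we put its copies at $w$ and all other copies at $0$. This gives a successful bribery of cost $B$.

Conversely, consider a balanced choice in which copy $t$ is at $x^t$. Then $\sum_tx^t=qw$. Since $y\cdot w=g(w)-g(0)$, the choice costs at least
\[
\sum_tg(x^t)=B+\sum_t\rho(x^t)\ge B+\eta\beta,
\]
where $\beta$ is the number of triples with $x^t\notin E$. Call the elements of these $\beta$ triples \emph{spoiled}. For the other triples write $x^t=\tau_tw$.

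If $u\in U_i$ is not spoiled and $i\le3$, balance at $(i,u)$ gives $\sum_{t\ni u}\tau_t=1$. So exactly one triple through $u$ has $\tau_t=1$. The unspoiled elements of $U_1$ yield at least $q-\beta$ such triples. At most $2D\beta$ of them contain a spoiled element, and the rest are pairwise disjoint. If every matching has size at most $(1-\gamma)q$, it follows that $\beta\ge\gamma q/(2D+1)$. Every successful bribery then costs at least $B+\eta\gamma q/(2D+1)$. As $B=O(q)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:structure}
If no expressible function has a wide edge, then the tables in $\Gamma$ have a common step.
\end{lemma}

\begin{proof}
By assumption, every edge of an expressible function is parallel to some $e_i-e_j$. We may suppose that some table has at least two ballots. A \emph{link of length $a$} is a function that is constant on the domain $\{(0,0),(a,-a)\}$, where $a\ge1$. It either does nothing or, when \emph{active}, moves $a$ points from one candidate to another at no extra cost.

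\medskip\noindent\emph{Step 1: we construct links.}
Let $g$ be expressible, and consider a line parallel to $e_i-e_j$ that contains at least two points of $\dom g$. Fix all other coordinates to their values on this line. After a translation we obtain an expressible function $h$ with domain $\{(t,-t):t\in A\}$, where $\min A=0$.

Call a positive $a\in A$ \emph{irreducible} if it is not the sum of two positive members of $A$. For such an $a$, take two copies of $h$ that share their first candidate, and make this candidate inner with offset $-a$. The copies must be at values $t,t'\in A$ with $t+t'=a$, so $(t,t')$ is $(0,a)$ or $(a,0)$. These two choices have the same cost, and the two remaining candidates have totals $(0,-a)$ or $(-a,0)$. Up to a translation, this is a link of length $a$.

By induction, every positive member of $A$ is a sum of irreducible ones, and so a sum of lengths of expressible links. A table with two ballots has an edge by (P2), so at least one link is expressible.

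\medskip\noindent\emph{Step 2: all expressible links have the same length.}
Suppose that links of lengths $a\ne b$ are expressible. Take an inner candidate with offset $-ab$. Attach to it $b$ links of length $a$ and $a$ links of length $b$, each of which can move points to it from a terminal of its own. The number $\varphi$ of active links is a linear function of the totals of the terminals. It takes both the value $a$ and the value $b$ on balanced choices, so by (P2) it is not constant on some edge.

Two points of this edge differ at exactly two terminals, by opposite amounts. Hence one link is switched on and one is switched off, and $\varphi$ does not change. This is a contradiction.

Let $d$ be the common length. Together with Step 1 we obtain:
\begin{equation}\label{eq:line}
\text{if $g$ is expressible and } x,\ x+t(e_i-e_j)\in\dom g, \text{ where } i\ne j, \text{ then } d\mid t.
\end{equation}

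\medskip\noindent\emph{Step 3: the domain of an expressible $g$ lies in one coset of $d\Z^r$.}
Suppose that the values of coordinate $i$ on $\dom g$ are not all congruent modulo $d$. Translate $g$ so that the least of these values is $0$, and let $a$ be the least one that is not divisible by $d$. Take two copies of $g$ that share only their $i$th candidate. Make this candidate inner with offset $-a$, and keep all the others as terminals.

In a balanced choice the two copies give the shared candidate $a$ points together. One of the two amounts is not divisible by $d$, so it is at least $a$. Thus the amounts are $(0,a)$ or $(a,0)$, and both cases occur. Let $\varphi$ be the sum of the totals of the terminals of the first copy. Since $g$ is constant-sum, $\varphi$ takes exactly two values, and they differ by $a$. By (P2) both values occur on one edge. But by~\eqref{eq:line} the points of an edge are congruent modulo $d$, so $d\mid a$. This is a contradiction.

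\medskip\noindent\emph{Step 4: we restrict to boxes.}
Fix $f\in\Gamma$ and translate it so that $\dom f\subseteq d\Z^r$. Let $\ell\le u$ be vectors in $d\Z^r$ such that the box $[\ell,u]$ meets $\dom f$. Then the restriction of $f$ to this box is expressible.

To see this, make the $i$th candidate of $f$ inner, with offset $-\ell_i$. Add a new terminal with offset $\ell_i$, and add $(u_i-\ell_i)/d$ links that can move points from the inner candidate to this terminal. If $f$ is at $x$, balance requires exactly $(x_i-\ell_i)/d$ of these links to be active. This is possible exactly if $\ell_i\le x_i\le u_i$, and the new terminal then has total $x_i$. We do this for every $i$.

\medskip\noindent\emph{Step 5: $f$ has step $d$.}
Let $S$ be the cell of $f$ given by a vector $y$, and let $x,x'\in S$ with $x_i>x'_i$. By (M1) and (M2), it suffices to find a $j$ with $x_j<x'_j$ and $x+d(e_j-e_i)\in S$.

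Let $g$ be the restriction of $f$ to the smallest box containing $x$ and $x'$, and let $S'$ be the part of $S$ in this box. Then $g$ is expressible and $S'$ is a cell of $g$. The point $x$ is a corner of the box, so it is a vertex of $\conv S'$. The vector $x'-x$ is a nonnegative combination of the directions of the edges of $\conv S'$ at $x$. Hence coordinate $i$ decreases along one of them. By (P1), the points of $S'$ on it form an edge of $g$, so its direction is $e_j-e_i$ for some $j$. Since it stays in the box, $x_j<x'_j$.

Let $t>0$ be least such that $x''=x+t(e_j-e_i)$ belongs to $S$. It is a multiple of $d$, and it remains to show that $t=d$. Apply the construction of Step 4 to the smallest box containing $x$ and $x''$, with one change: give each of the $t/d$ links of coordinate $j$ its own terminal. Consider the cell of the resulting function given by $y$, with the entry $y_j$ repeated for each of these terminals. Its points correspond to the choices in which $f$ is at a point of $S$ in the box. By the choice of $t$ there are two such points. At $x$ none of the $t/d$ links is active, and at $x''$ all of them are. So the cell consists of two points that differ in $1+t/d$ coordinates. As it is not a wide edge, $t=d$.
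\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Lemma~\ref{lem:alg}. If $\Gamma$ has no common step, then either some table has no step, or two tables with more than one ballot have different steps. Let $\Gamma'$ consist of this table or these two tables. By Lemma~\ref{lem:structure}, a function with a wide edge is expressible from $\Gamma'$. By Lemma~\ref{lem:wide}, $\Gamma'$-bribery is $\np$-hard. Membership in $\np$ is clear.
\end{proof}

Our first application is in the model of~\cite{fal} itself, without shortlists or initial scores. Fix a positive integer $k$ and a nonempty set $\Lambda$ of partitions of $k$. In a \emph{$\Lambda$-election} each voter distributes $k$ points so that the nonzero amounts form a partition in $\Lambda$. The $(k,b)$-elections are the case where $\Lambda$ consists of all partitions with parts at most $b$. In \emph{nonuniform bribery}, voter $v$ charges $\pi_v(c,c')\in\N$ for each point that she moves from $c$ to $c'$. No point is moved twice, and her final ballot must be legal.

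\begin{theorem}\label{thm:formats}
Fix $k$ and $\Lambda$, and let $d$ be the greatest common divisor of all parts that occur in $\Lambda$. If dividing all parts by $d$ turns $\Lambda$-elections into $(k/d,b)$-elections for some $b$, then nonuniform bribery for $\Lambda$-elections is in $\pp$. Otherwise it is $\np$-complete.
\end{theorem}

\begin{proof}
The price of turning one ballot into another is the optimum of a transportation problem. Dividing both ballots by $d$ divides this optimum by $d$. So we may assume that $d=1$, and the first claim is then Theorem~3.1 of~\cite{fal}, which solves $(k,b)$-bribery in time polynomial in $k$ and the input size.

Let $r=k+1$ and let $S\subseteq\N^r$ be the set of legal ballots on $r$ candidates. Let $\Gamma$ be the finite set of tables with domain $S$ that arise from a sincere ballot in $S$ and from prices $\pi(c,c')\in\{0,1\}$. We first show that if $\Gamma$ has a common step, then $\Lambda$ defines $(k,b)$-elections.

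On $S$, the first coordinate takes the value $0$ and the value of every part. So the step is $1$, and $S$ is M-convex. If $x\in S$ and $x_i>x_j$, we apply (M1) to $x$ and to $x$ with these two entries swapped, and we get $x-e_i+e_j\in S$. We call this operation a \emph{transfer}.

Let $\lambda$ be the lexicographically largest member of $S$ and put $b=\lambda_1$. The entries of $\lambda$ are nonincreasing, $\lambda_r=0$, and no ballot has an entry above $b$. Suppose that $b>\lambda_i\ge\lambda_j>0$ for some $i<j$. The vectors
\[
x=\lambda-e_1+e_r,\qquad x'=(\lambda-e_1+e_i)-e_j+e_r
\]
are obtained from $\lambda$ by transfers, so they lie in $S$. Consider a voter with sincere ballot $x$ who moves points from $r$ to $1$ and from $j$ to $i$ for free, and who charges $1$ for every other move. Her free ballots form a cell $Z$, which is M-convex by (M2). It contains $\lambda$ and $x'$, and the sum of coordinates $i$ and $j$ is constant on it. Since $\lambda_j>x'_j$, (M1) forces $\lambda-e_j+e_i\in Z$. This contradicts the choice of $\lambda$.

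Hence at most one entry of $\lambda$ lies strictly between $0$ and $b$. Now take any $z\in\{0,\ldots,b\}^r$ with sum $k$. While two of its entries lie strictly between $0$ and $b$, move a point from the smaller to the larger, breaking ties arbitrarily. The sum of squares grows, so the process ends, and it ends at a permutation of $\lambda$. Each reversed move is a transfer, so $z\in S$. Thus $\Lambda$ consists of all partitions of $k$ with parts at most $b$.

For every other $\Lambda$, Theorem~\ref{thm:main} shows that $\Gamma$-bribery is $\np$-hard with unary initial scores. We reduce it to nonuniform bribery. Each voter keeps her prices within her shortlist and charges $B+1$ for all other moves. As the parts have greatest common divisor $1$, there is a constant $L\ge k$ such that every integer from $L$ on is a sum of parts. Add $L$ to all initial scores. We produce these scores by extra voters who charge $B+1$ for every move. Each of them gives one part to an original candidate and her other parts to new dummy candidates of her own. A dummy has at most $k$ points and cannot beat $p$, so the reduction is correct. Membership in $\np$ is clear.
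\end{proof}

We turn to weighted voters. A voter of weight $w$ has her points multiplied by $w$. Theorem~3.3 of~\cite{fal} shows that arbitrary weights make nonuniform bribery hard for plurality, and for weights $1$ and $2$ this also follows from the hardness of graph balancing~\cite{eks}. In our model the same happens for any two weights and any voter who has a choice.

\begin{corollary}
Let $f$ be a price table with at least two ballots, and let $w\ne w'$ be positive integers. Bribery with arbitrary shortlists and initial scores is $\np$-complete when every voter has table $f$ and weight $w$ or $w'$.
\end{corollary}

\begin{proof}
Let $d$ be the greatest common divisor of the entries of all differences of ballots of $f$. The only possible steps of the two weighted tables are $wd$ and $w'd$, and these differ.
\end{proof}

When exact bribery is hard, one may hope for an approximation scheme, like those that~\cite{fal} gives for two weighted problems. Call a table \emph{strict} if exactly one of its ballots has price $0$. Let $\Gamma_0$ be obtained from $\Gamma$ by setting all finite prices to $0$. A common step of $\Gamma$ is also one of $\Gamma_0$, so the three cases below are exhaustive and exclusive.

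\begin{theorem}\label{thm:approx}
Let $\Gamma$ be a finite set of strict price tables.
\begin{enumerate}
\item If $\Gamma$ has a common step, a cheapest successful bribery can be found in polynomial time.
\item If $\Gamma_0$ has a common step and $\Gamma$ does not, a cheapest successful bribery can be approximated within a constant factor in polynomial time, but there is no polynomial-time approximation scheme unless $\pp=\np$.
\item If $\Gamma_0$ has no common step, it is $\np$-complete to decide if any successful bribery exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 3 are Theorem~\ref{thm:main} for $\Gamma$ and for $\Gamma_0$. The hardness in part 2 follows from Lemmas~\ref{lem:wide} and~\ref{lem:structure}.

For the algorithm, let $x^f$ be the sincere ballot of $f$, and define $\hat f(x)=\|x-x^f\|_1$ on $\dom f$. By (M4), the tables $\hat f$ have the same common step as $\Gamma_0$. Both $f$ and $\hat f$ vanish only at $x^f$, and $\Gamma$ is finite. So there are constants $c_1,c_2>0$ with $c_1\hat f\le f\le c_2\hat f$ for all $f\in\Gamma$. Lemma~\ref{lem:alg} finds a cheapest bribery for the tables $\hat f$, and its true cost is at most $c_2/c_1$ times the optimum.
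\end{proof}

We end with Copeland$^{0.5}$. Every two candidates meet in a majority contest, which gives one point to its winner, or half a point to each side in case of a tie. In \emph{microbribery}~\cite{fhhr}, each voter states a preference for each pair of candidates, with no requirement of transitivity. The briber pays $1$ for each preference that is flipped, and wants $p$ to have a highest score. The problem is in $\pp$ if a tie is worth $0$ or $1$~\cite{fhhr}. Theorem~3.6 of~\cite{fal} states, without proof, that it is also in $\pp$ for Copeland$^{0.5}$, even with individual prices.

Our criterion suggests otherwise. Measured in half-points, a contest behaves like a voter with two points. If it is won by a margin of four votes, then two flips tie it and three flips reverse it, so its table is~\eqref{eq:discount}. Theorem~\ref{thm:main} does not apply literally, because two candidates meet only once and initial scores must come from contests. We therefore carry out the reduction directly. It shows that the announced statement is false unless $\pp=\np$.

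\begin{theorem}\label{thm:copeland}
Microbribery for Copeland$^{0.5}$ is $\np$-complete, even with unit prices.
\end{theorem}

\begin{proof}
Membership in $\np$ is clear. Given a 3DM instance, we use $10q+2$ voters and the budget $5q$. Since preferences need not be transitive, we can choose the even margin of each contest independently. The outcome of a unanimous contest cannot be changed within the budget.

The \emph{main} candidates are $p$, the elements, and the triples. Let $N$ be their number, and put $h=N+1$ and $K=2h-1$. There are also $2h+1$ \emph{padding} candidates, one of whom is called $o$. For each triple $t=(t_1,t_2,t_3)$, the element $t_1$ beats $t$ by a margin of four, and $t$ ties with $t_2$ and with $t_3$. An element of $U_2\cup U_3$ that lies in an even number of triples also ties with $o$. All other contests are unanimous. We choose their outcomes to obtain the scores
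\[
K\ \text{ for $p$ and for each triple},\qquad K+1\ \text{ on } U_1,\qquad K-\tfrac12\ \text{ on } U_2\cup U_3.
\]

To do so, decide the remaining contests among the main candidates arbitrarily, and let $o$ win its remaining contests against them. Each main candidate now has between $0$ and $N$ points, and this number is fractional exactly on $U_2\cup U_3$. So each still needs an integer number of points between $0$ and $2h$. It wins that many contests against the other $2h$ padding candidates and loses the rest. Among themselves, the padding candidates win $h$ contests each. Their scores are therefore at most $h+N=K$.

Suppose that there is a perfect matching. For each of its triples $t$, pay $3$ to make $t$ beat $t_1$, and pay $2$ to make $t$ lose to $t_2$ and to $t_3$. This costs $5q$ and leaves every main candidate with $K$ points, so $p$ is a winner.

Conversely, consider a successful microbribery of cost at most $5q$. The score of $p$ stays $K$. Each $u\in U_1$ must lose a point, and it can lose points only to its triples. A triple $t$ that gains from $u$ must lose at least as much in its contests with $t_2$ and $t_3$, at one flip per half-point. Hence passing half a point through $t$ costs at least $2+1=3$, and passing a whole point costs at least $3+2=5$. So at least $5$ is spent on the contests of the triples through $u$, with equality only if a single triple takes the whole point.

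These sets of contests are disjoint for different $u$. The budget thus forces equality for every $u$ and leaves nothing for other flips. We obtain $q$ triples that cover $U_1$, each of which gives half a point to both of its other elements. An element of $U_2\cup U_3$ can accept only half a point, so these triples form a perfect matching.
\end{proof}

\section{Discussion and Open Problems}

For voters with a fixed number of points, arbitrary shortlists, and arbitrary initial scores, one exchange inequality decides the complexity of bribery. If it holds with a common step, linear programming finds a cheapest bribery. If it fails, by however little, the voters can be assembled into a group that changes three or more scores at once, and the problem is $\np$-hard. Within Faliszewski's price model and for fixed $k$, this singles out the $(k,b)$-elections and their multiples.

Our classification does not cover models in which a particular coordinate of a table is reserved for $p$ or for unassigned points, as in the free-form elections of~\cite{fal}. Lemma~\ref{lem:alg} still applies there, since we can omit the constraint for the unassigned points from~\eqref{eq:win}. The hardness proof does not, and the boundary is different. For example, if each voter approves two candidates and can only be paid to abstain, then her table has a wide edge, yet bribery is a $b$-matching problem. A classification of such models would have to include the algorithms for weighted general factors~\cite{sx} and for even delta-matroid constraints~\cite{kkr}. We consider this the main open problem.

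Theorem~\ref{thm:approx} assumes that every change of a vote has a positive price. We do not know which sets of tables admit a constant-factor approximation when some changes are free. It would also be interesting to find a criterion for voters who cannot be confined to a shortlist and who charge a bounded price for every change, as in unit-price swap bribery.

\begin{thebibliography}{99}\small

\bibitem{bk} E.~Baldwin and P.~Klemperer. Understanding preferences: ``Demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 87(3):867--932, 2019.

\bibitem{btt} J.~Bartholdi, C.~Tovey, and M.~Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare}, 6(3):227--241, 1989.

\bibitem{br} D.~Baumeister and J.~Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. \emph{Information Processing Letters}, 112(5):186--190, 2012.

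\bibitem{bd} N.~Betzler and B.~Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. \emph{Journal of Computer and System Sciences}, 76(8):812--836, 2010.

\bibitem{ds} B.~Dorn and I.~Schlotter. Multivariate complexity analysis of swap bribery. \emph{Algorithmica}, 64(1):126--151, 2012.

\bibitem{eks} T.~Ebenlendr, M.~Kr\v{c}\'al, and J.~Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. \emph{Algorithmica}, 68(1):62--80, 2014.

\bibitem{edm} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{efs} E.~Elkind, P.~Faliszewski, and A.~Slinko. Swap bribery. In \emph{Proceedings of SAGT}, pages 299--310, 2009.

\bibitem{fal} P.~Faliszewski. Nonuniform bribery. arXiv:0711.4924, 2007.

\bibitem{fhh} P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra. How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research}, 35:485--532, 2009.

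\bibitem{fhhr} P.~Faliszewski, E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Llull and Copeland voting computationally resist bribery and constructive control. \emph{Journal of Artificial Intelligence Research}, 35:275--341, 2009.

\bibitem{fed} T.~Feder. Fanout limitations on constraint systems. \emph{Theoretical Computer Science}, 255:281--293, 2001.

\bibitem{ggms} I.~Gelfand, M.~Goresky, R.~MacPherson, and V.~Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Advances in Mathematics}, 63(3):301--316, 1987.

\bibitem{gs} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87(1):95--124, 1999.

\bibitem{hs} E.~Hemaspaandra and H.~Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

\bibitem{kkr} A.~Kazda, V.~Kolmogorov, and M.~Rol\'inek. Even delta-matroids and the complexity of planar Boolean CSPs. \emph{ACM Transactions on Algorithms}, 15(2), 2019.

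\bibitem{kp} W.~Kern and D.~Paulusma. The computational complexity of the elimination problem in generalized sports competitions. \emph{Discrete Optimization}, 1(2):205--214, 2004.

\bibitem{kmvs} M.~Kouteck\'y, N.~Melissinos, T.~A. Vu, and L.~Sabater. Continuous computational social choice: A case study in bribery. arXiv:2608.25444, 2026.

\bibitem{mur} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{pet} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4(2):133--157, 1994.

\bibitem{sx} S.~Shao and C.~Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

\end{thebibliography}
\end{document}
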